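# Favorability of the Regularized Loss Landscape by Pruning and Merging Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay leaves a two-layer ReLU network with few global minima. Boursier, Bowditch, Englert and Lazić (2026) proved that the landscape is nevertheless favorable when the width satisfies $m\gtrsim\min(n^d,2^n)$, for $n$ data points in dimension $d$: almost every activation cone contains a global minimum and no spurious local minimum. We give a one-page proof of this theorem that stays in parameter space. It uses no convex reformulation of training and no balancedness of minima. One formula for merging neurons yields both conclusions, for the regularized and the minimal-norm problem at once. We also give a short, independent proof of their companion theorem, that gradient flow from a small initialization can miss the global minima at any width. This second proof allows a regularization strength independent of the initialization scale, which was left open.

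## 1 Introduction

A training set cuts the parameter space of a ReLU network into finitely many cones, on each of which every neuron has a fixed activation pattern. The quality of the loss landscape can thus be measured by counting the cones that contain a global minimum and those that contain a spurious local one. Karhadkar et al. (2024) took this view of the unregularized loss.

Boursier et al. (2026) carried it over to weight decay. Their main theorem says that a width of order $\min(n^d,2^n)\log(n/\varepsilon)$ makes all but an $\varepsilon$ fraction of the cones favorable. Its proof imports a sparse optimal network from the theory of convex reformulations, makes the patterns of its neurons distinct, and permutes it into the given cone. To exclude spurious minima, it then invokes the balancedness of local minima, changes variables to a group lasso problem, and maps a segment of that problem back to networks.

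**Contributions.** After fixing the setting in Section 3, we reprove the main theorem in Section 4, at full strength and with an explicit constant. Everything described above is replaced by two operations on neurons: *pruning*, which is a linear dependence, and *merging*, which is the Cauchy–Schwarz inequality. We keep the final union bound of the original proof. The only outside fact is the textbook bound on the number of regions of a hyperplane arrangement. Appendix A contains the whole argument.

Section 5 turns to the companion theorem on small initializations, whose original proof is much longer and rests on the analysis of Chistikov et al. (2023). In Appendix B we replace both by a direct argument around one explicit barrier. The two appendices are independent.

## 2 Related work

**Sparse networks and merging.** Pilanci and Ergen (2020), Ergen and Pilanci (2021) and Wang et al. (2022) developed the convex reformulations used by Boursier et al. (2026). Wang et al. already merge neurons that share a pattern, by adding the vectors $|a_j|w_j$ and rebalancing the sum. Our merge is a linear combination of the neurons themselves, so it leaves a lone neuron unchanged even when that neuron is unbalanced. The inequality behind it is the classical subadditivity of $(v,c)\mapsto\|v\|^2/c$.

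Pruning is the standard proof of Carathéodory's theorem, used in this context by Rosset et al. (2007), Haeffele and Vidal (2017) and Wang et al. (2022). Placing two rescaled networks side by side to average their outputs also appears in Haeffele and Vidal (2017). Counting the cones that contain a few prescribed patterns is the idea of Karhadkar et al. (2024) and Boursier et al. (2026).

**Dynamics from small initialization.** Maennel et al. (2018) observed that small neurons turn according to a potential on the sphere; see Min et al. (2024) and Boursier and Flammarion (2025) for quantitative versions. We use the same potential. For the later dynamics, Chistikov et al. (2023) confine the trajectory to an invariant set, made of $d$ pieces defined in the eigenbasis of the data covariance. We follow their strategy with a set given by one inequality that does not involve the covariance. Its shape is suggested by the mirror flow description of linear networks of Azulay et al. (2021), developed further by Vega et al. (2026).

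## 3 Setting

A *neuron* is a pair $z=(w,a)\in\mathbb R^d\times\mathbb R$. A network $\theta=(z_1,\dots,z_m)$ of width $m$ computes
$$f_\theta(x)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x),\qquad \sigma(t)=\max(t,0).$$
For arbitrary data $(x_k,y_k)_{k\in[n]}$ and $\lambda>0$, the two problems of interest are
$$\min_\theta\ L_\lambda(\theta):=\frac1n\sum_{k=1}^n(f_\theta(x_k)-y_k)^2+\lambda\|\theta\|^2,\tag{Reg-$\lambda$}$$
$$\min_\theta\ \|\theta\|^2\quad\text{subject to } f_\theta(x_k)=y_k\text{ for all }k\in[n].\tag{min-norm}$$
The second is considered only when it makes sense, that is, when some network interpolates the data.

The *pattern* of a neuron is
$$\pi(w,a)=\big(\mathbb 1(w^\top x_1\ge0),\dots,\mathbb 1(w^\top x_n\ge0),\mathbb 1(a\ge0)\big).$$
For a binary matrix $A$ with rows $A_1,\dots,A_m$, the *activation cone* $\mathcal C^A$ consists of the networks with $\pi(z_i)=A_i$ for all $i$. A local minimum is *spurious* if it is not a global minimum of the unrestricted problem.

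### 3.1 Notations

Norms are Euclidean, except for $\|v\|_H=\sqrt{v^\top Hv}$. A bar denotes the closure of a set, or the normalization $\bar v=v/\|v\|$ of a non-zero vector. The standard basis is $e_1,\dots,e_d$.

## 4 Favorable landscape under large overparametrization

The following is Theorem 1 of Boursier et al. (2026), with its constant made explicit.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $m\ge4\min(n^d,2^n)\ln(n/\varepsilon)$. Consider (Reg-$\lambda$) for any $\lambda>0$, or (min-norm). Then all but at most an $\varepsilon$ fraction of the non-empty activation cones $\mathcal C^A$ have both of the following properties:*

*(i) $\bar{\mathcal C}^A$ contains a global minimum of the problem;*

*(ii) the problem restricted to $\bar{\mathcal C}^A$ has no spurious local minimum.*

The data need not be in general position. The proof applies unchanged to every non-negative, convex, lower semicontinuous loss.

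**Sketch of proof.** Pruning gives an optimal network $\theta^\star$ with $n$ neurons, and most cones display all of its patterns. Take $\theta$ in such a cone and place $\sqrt{1-t}\,\theta$ next to $\sqrt t\,\theta^\star$. This averages the outputs and the squared norms of the two networks, but uses $n$ neurons too many. Merging each extra neuron into one of the same pattern brings us back into the cone at no cost. Setting $t=1$ gives (i), and letting $t\to0$ gives (ii). ∎

## 5 Optimization dynamics from small initialization

A favorable landscape does not ensure that training finds a global minimum. In the example of Boursier et al. (2026), $n=d\ge3$, the teacher is $v_\star=\frac45e_1+\frac35e_3$, and the inputs lie near the centers
$$\hat x_1=e_1,\qquad \hat x_2=\tfrac89e_1-\tfrac49e_2+\tfrac19e_3,\qquad \hat x_3=\tfrac89e_1+\tfrac49e_2+\tfrac19e_3,$$
$$\hat x_k=\tfrac89e_1+\tfrac{\sqrt{17}}9e_k\quad(k\ge4).$$

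**Assumption 1.** Each $x_k$ is a unit vector with $x_k^\top\hat x_k>1-\eta$, and $y_k=v_\star^\top x_k$.

A *subgradient flow* is a locally absolutely continuous solution of $\dot\theta\in-\partial L_\lambda(\theta)$, where $\partial$ is the Clarke subdifferential. A neuron is *dead* if $w^\top x_k\le0$ for all $k$.

**Assumption 2.** (a) Initially $\|w_i\|=|a_i|=\alpha$, and the directions $\bar w_i$ and the signs of the $a_i$ are independent and uniform. (b) Dead neurons remain dead.

Let $X$ have columns $x_k$, let $H=\frac1dXX^\top$, and let $\mu$ be the least eigenvalue of $H$. We denote by $u_\star$ the non-zero solution of
$$H(v_\star-u_\star)=\lambda\bar u_\star.\tag{1}$$
There is at most one, since it minimizes the strictly convex function $\|v_\star-u\|_H^2+2\lambda\|u\|$. Its existence comes out of the proof.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\eta$ small enough in terms of $d$. There is $\lambda^\star>0$, depending only on the data, with the following property. With probability at least $1-(3/4)^m$ over the initial directions and signs, there is $\alpha^\star>0$ such that, for $0<\alpha\le\alpha^\star$ and $0<\lambda\le\lambda^\star$, every subgradient flow has a limit $\theta_\infty$, and:*

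*(i) the mean square error of $\theta_\infty$ is at most $\lambda^2/\mu$;*

*(ii) $f_{\theta_\infty}(x)=\sigma(u_\star^\top x)$ for all $x\in\mathbb R^d$;*

*(iii) for $m\ge2$, the network $\theta_\infty$ does not minimize $L_\lambda$ globally.*

Theorem 2 of Boursier et al. (2026) draws these conclusions for $\lambda\le\mu\alpha^\varepsilon$, under an additional genericity condition on the eigenvalues and eigenvectors of $H$. It follows by decreasing $\alpha^\star$ until $\mu(\alpha^\star)^\varepsilon\le\lambda^\star$.

**Sketch of proof.** Within a time independent of $\alpha$, each neuron dies or comes close to a common direction. From then on, a barrier keeps the survivors within angle $\pi/4$ of the teacher, hence active on every input. They therefore follow the gradient flow of a polynomial, which converges, and stationarity identifies the limit. Adding a small neuron in direction $e_2$ lowers its loss. ∎

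## 6 Conclusion

The favorability of the regularized landscape needs only two properties of a neuron: its output is homogeneous of degree two, and it is bilinear once the pattern is fixed. The failure of small initializations in the example above comes down to one invariant region, which weight decay only helps to preserve. As in Boursier et al. (2026), the scale $\alpha^\star$ depends on the initial directions and signs, and we have not tried to quantify it. We have not revisited their lower bound for orthogonal data.

# Appendix

## A Proof of Theorem 1

Let $\phi(w,a)=(a\,\sigma(w^\top x_k))_{k\in[n]}$ be the output of a neuron, so that $\phi(cz)=c^2\phi(z)$ for $c\ge0$. Both problems minimize
$$F(\theta)=\ell\Big(\sum_i\phi(z_i)\Big)+\lambda\|\theta\|^2$$
for a convex, lower semicontinuous $\ell:\mathbb R^n\to[0,\infty]$. For (min-norm), take $\lambda=1$ and let $\ell$ be $0$ at $y$ and $\infty$ elsewhere. Local minima are feasible by definition, so $F$ is finite at them.

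Let $\mathcal P$ be the set of patterns that occur. For $p\in\mathcal P$, the closure $K_p$ of $\pi^{-1}(p)$ is a convex cone containing $0$. The non-empty activation cones are indexed by $A\in\mathcal P^m$, and $\bar{\mathcal C}^A=\prod_iK_{A_i}$.

**Lemma 1 (pruning).** *Some network $\theta^\star=(z_1^\star,\dots,z_n^\star)$ minimizes $F$ among networks of all widths.*

**Lemma 2 (merging).** *For $z_1,\dots,z_r\in K_p$, define*
$$M(z_1,\dots,z_r)=\frac{\sum_j|a_j|\,z_j}{\sqrt{\sum_ja_j^2}},$$
*with $M=0$ if all $a_j$ vanish. Then $M\in K_p$, $\ \phi(M)=\sum_j\phi(z_j)$ and $\|M\|^2\le\sum_j\|z_j\|^2$.*

Call $A\in\mathcal P^m$ *good* if each $j\in[n]$ has an index $i(j)$ with $A_{i(j)}=\pi(z_j^\star)$. These indices need not be distinct.

**Good cones satisfy (i) and (ii).** For $\theta\in\bar{\mathcal C}^A$ and $t\in(0,1]$, let $\theta^t$ have the neurons
$$z_i^t=M\Big(\sqrt{1-t}\,z_i,\ \big(\sqrt t\,z_j^\star\big)_{j:\,i(j)=i}\Big),\qquad i\in[m].$$
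By Lemma 2, $\theta^t\in\bar{\mathcal C}^A$, its outputs on the data are those of $(1-t)f_\theta+tf_{\theta^\star}$, and $\|\theta^t\|^2\le(1-t)\|\theta\|^2+t\|\theta^\star\|^2$. In particular $F(\theta^1)\le F(\theta^\star)$, which proves (i).

Now let $\theta$ be a local minimum on $\bar{\mathcal C}^A$. We check that $\theta^t\to\theta$ as $t\to0$. If $a_i\ne0$, then $z_i^t\to z_i$ by the formula for $M$. If $a_i=0$, then $z_i=0$, since otherwise shrinking $z_i$ would lower $F$; thus $\|z_i^t\|^2\le t\|\theta^\star\|^2\to0$. For small $t>0$, local minimality and the convexity of $\ell$ now give
$$F(\theta)\le F(\theta^t)\le(1-t)F(\theta)+tF(\theta^\star).$$
Hence $F(\theta)\le F(\theta^\star)$, which proves (ii).

**Most cones are good.** Any $w$ can be rescaled so that all its negative products $w^\top x_k$ are below $-1$. Vectors with different activations then lie in different regions of the arrangement of hyperplanes $\{w:w^\top x_k=-1\}$. An arrangement of at most $n$ affine hyperplanes in $\mathbb R^d$ has at most $\sum_{j=0}^d\binom nj$ regions (Matoušek, 2002, Section 6.1), and this sum is at most $\min(n^d+1,2^n)$. Including the sign of $a$, we get $|\mathcal P|\le4\min(n^d,2^n)$. By a union bound over $j$, the fraction of $A\in\mathcal P^m$ that are not good is at most
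$$n\,(1-1/|\mathcal P|)^m\le n\,e^{-m/|\mathcal P|}\le\varepsilon.\qquad∎$$

### A.1 Proof of Lemma 1

Consider a network with more than $n$ neurons, all non-zero. Their outputs lie in $\mathbb R^n$, so $\sum_jc_j\phi(z_j)=0$ for some $c\ne0$. Choose the sign of $c$ so that $\sum_jc_j\|z_j\|^2\le0$. Some $c_j$ is then negative, and we scale $c$ so that $\min_jc_j=-1$. Replacing each $z_j$ by $\sqrt{1+c_j}\,z_j$ preserves the outputs, does not increase the norm, and makes a neuron vanish.

Zero neurons can be deleted or added freely. Every network can therefore be brought to width $n$ without increasing $F$. At that width, $F$ is lower semicontinuous, coercive and somewhere finite, so it attains its minimum. ∎

### A.2 Proof of Lemma 2

We may assume $c:=(\sum_ja_j^2)^{1/2}>0$. The coefficients $|a_j|/c$ are non-negative and their squares sum to $1$. So $M\in K_p$, and the norm bound is the Cauchy–Schwarz inequality. On $K_p$ we have $\sigma(w^\top x_k)=p_k\,w^\top x_k$, and $a=\mathsf s|a|$ for a fixed sign $\mathsf s$. The output weight of $M$ is thus $\mathsf sc$, and
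$$\phi(M)_k=\mathsf sc\cdot p_k\sum_j\frac{|a_j|}{c}\,w_j^\top x_k=\sum_j\phi(z_j)_k.\qquad∎$$

## B Proof of Theorem 2

**The data.** Put $b=1/\sqrt2$ and $\Gamma(u)=\sum_k(X^{-1}u)_k\,\sigma(e_2^\top x_k)$. Choose $\eta$ so that Assumption 1 implies
$$X\text{ is invertible},\qquad y_k>b\ \text{ for all }k,\qquad\Gamma(v_\star)>1.$$
This is possible because these open conditions hold at the centers. Indeed, the centers are linearly independent, $v_\star^\top\hat x_k\ge\frac{32}{45}>b$, and $v_\star=\frac{27}{10}(\hat x_2+\hat x_3)-4\hat x_1$ gives $\Gamma(v_\star)=\frac65$ there. Note that $\mu>0$, and that $H$ has operator norm at most $\operatorname{tr}H=1$.

Let $\mathcal K=\{u:u^\top v_\star\ge b\|u\|\}$ be the cone of half-angle $\pi/4$ around $v_\star$. Its interior contains every $x_k$, and hence also $\gamma:=\frac2d\sum_ky_kx_k$. It follows that
$$\rho:=\min\{u^\top x_k:\ u\in\mathcal K,\ \|u\|=1,\ k\in[d]\}>0.$$
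In particular, $x_k^\top x_l>0$ for all $k,l$. Fix $0<\lambda^\star<\min(\rho/5,\mu)$ so small that $\Gamma(\bar u)>1$ whenever $\|u-v_\star\|\le\lambda^\star/\mu$.

**The flow.** By the chain rule for subdifferentials (Clarke, 1983, Section 2.3), at almost every time there are $s_{ik}\in\partial\sigma(w_i^\top x_k)$ such that
$$\dot w_i=a_ig_i-2\lambda w_i,\qquad\dot a_i=w_i^\top g_i-2\lambda a_i,\qquad g_i=\frac2d\sum_k(y_k-f_\theta(x_k))\,s_{ik}\,x_k.$$
The difference $a_i^2-\|w_i\|^2$ solves $\dot\xi=-4\lambda\xi$, so it stays zero. Consequently $|\dot a_i|\le(\|g_i\|+2\lambda)|a_i|$, so $a_i$ never vanishes and keeps its sign $\mathsf s_i$. With $P_u=I-uu^\top$, we obtain
$$\dot{\bar w}_i=\mathsf s_iP_{\bar w_i}g_i.\tag{2}$$
A dead neuron has $w_i^\top g_i=0$, so it decays like $e^{-2\lambda t}$.

Let $I_+$ index the neurons that have $\mathsf s_i=1$ and are not dead initially. The indices belong to $I_+$ independently, each with probability at least $1/4$. So with probability at least $1-(3/4)^m$, the set $I_+$ is non-empty and no $\bar w_i(0)$ equals $\bar\gamma$. We fix such directions and signs.

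### B.1 Alignment

**Lemma 3.** *For every $\delta>0$ there are $T,\alpha^\star>0$ such that, for $\alpha\le\alpha^\star$ and any $\lambda>0$, the following hold at time $T$: $\|\theta\|<1$, the neurons outside $I_+$ are dead, and $\|\bar w_i-\bar\gamma\|\le\delta/4$ for $i\in I_+$.*

*Proof.* For unit $u$, let $G(u)=\frac2d\sum_ky_k\sigma(u^\top x_k)$. This is non-negative and vanishes exactly at dead directions. Call $(u,s)$ *admissible* if $s_k\in\partial\sigma(u^\top x_k)$ for all $k$, and put $\gamma_s=\frac2d\sum_ky_ks_kx_k$. Since the inputs are positively correlated, admissible pairs satisfy
$$G(u)=u^\top\gamma_s\le\|\gamma_s\|\le\|\gamma\|,$$
with equality throughout only if $u=\bar\gamma$. By compactness, some $h<\|\gamma\|$ exceeds $G$ at every initial direction and at every $u$ with $\|u-\bar\gamma\|\ge\delta/4$.

Consider the compact set of admissible pairs with $G(u)\le h$ and $\max_ks_k=1$. On it, $\gamma_s^\top x_k>0$ for all $k$. If $P_u\gamma_s=0$, then $\gamma_s=G(u)u$, so $u^\top x_k>0$ for all $k$. This forces $\gamma_s=\gamma$ and $G(u)=\|\gamma\|$, a contradiction. Hence $\|P_u\gamma_s\|^2\ge2\kappa$ on this set, for some $\kappa>0$. Put $T=h/\kappa$.

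While $\|\theta\|\le1$ we have $\|g_i\|\le3$, and therefore $\|\theta(t)\|^2\le2m\alpha^2e^{6t}$. For small $\alpha^\star$, this gives $\|\theta\|^2<\min(1,\kappa/\|\gamma\|)$ on $[0,T]$. Also $\|g_i-\gamma_{s_i}\|\le\|\theta\|^2$, where $s_i=(s_{ik})_k$.

An absolutely continuous function has zero derivative almost everywhere on its zero set. We may thus differentiate $\sigma(\bar w_i^\top x_k)$ using the slope $s_{ik}$. By (2), at almost every $t\le T$ with $0<G(\bar w_i)\le h$,
$$\mathsf s_i\,\frac{\mathrm d}{\mathrm dt}G(\bar w_i)=\gamma_{s_i}^\top P_{\bar w_i}g_i\ge2\kappa-\|\gamma\|\,\|\theta\|^2\ge\kappa.$$
For $i\in I_+$, it follows that $G(\bar w_i(T))\ge h$, so $\bar w_i(T)$ is within $\delta/4$ of $\bar\gamma$. For $\mathsf s_i=-1$, the value $G(\bar w_i)$ reaches $0$ by time $T$. The remaining neurons are dead from the start, and Assumption 2(b) concludes. ∎

### B.2 An invariant region

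Define the barrier
$$\beta(N)=\begin{cases}b&\text{if }0\le N\le b,\\[2pt] \frac13N+\frac23b^{3/2}N^{-1/2}&\text{if }N\ge b.\end{cases}$$
It is continuously differentiable and satisfies
$$\beta(N)\ge\max(b,N/3),\qquad0\le\beta'\le\tfrac13,\qquad\beta(N)+2N\beta'(N)=\max(N,b).\tag{3}$$
For intuition, the vectors $Nu$ with $\|u\|=1$ and $u^\top v_\star\ge\beta(N)$ form the tip of $\mathcal K$, capped by a Bregman ball of $\|\cdot\|^{3/2}$ around $v_\star$.

**Lemma 4.** *There is $B>0$ such that all unit $u$ and all $N\ge0$ with $u^\top v_\star=\beta(N)$ satisfy*
$$(v_\star-\max(N,b)\,u)^\top H(v_\star-Nu)\ge B.$$

*Proof.* By (3), these pairs form a compact set, so it suffices to show positivity. For $N\ge b$, the expression is $\|v_\star-Nu\|_H^2$. It could vanish only at $(u,N)=(v_\star,1)$, which is excluded by $\beta(1)<1$.

For $N\le b$, we have $u^\top v_\star=b$, and the expression is affine in $N$ and positive at $N=b$. At $N=0$ it equals $\frac1d\sum_ky_k(v_\star-bu)^\top x_k$. The vector $v_\star-bu$ has norm $b$ and inner product $b^2$ with $v_\star$. It thus lies in $\mathcal K$, and every term is positive. ∎

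Fix $\delta>0$ such that $\delta\le\sqrt\mu/12$, $\ 21\delta<B$, and all unit vectors within $\delta/4$ of $\bar\gamma$ are interior to $\mathcal K$. Take $T$ and $\alpha^\star$ from Lemma 3, and let $\alpha\le\alpha^\star$ and $\lambda\le\lambda^\star$. From now on, $i$ and $j$ range over $I_+$. Put
$$N=\sum_ia_i^2,\qquad v=\sum_ia_iw_i,\qquad D_{ij}=\|\bar w_i-\bar w_j\|,\qquad D=\max_{i,j}D_{ij}.$$
Since $v/N$ is a convex combination of the $\bar w_i$, we have $\|v\|\le N$ and $\|v/N-\bar w_i\|\le D$.

**Lemma 5.** *At all times $t\ge T$, we have $N(T)\le N\le3$ and $w_i\in\mathcal K$ for every $i\in I_+$.*

*Proof.* We show that the conditions
$$D<\delta,\qquad\bar w_i^\top v_\star>\beta(N)\ \text{ for all }i\tag{4}$$
never fail. They hold at time $T$, when moreover $D\le\delta/2$ and $N<1/2$. Up to and including a first time of failure, (3) gives $N\le3$ and $w_i\in\mathcal K$. These neurons are then strictly active on every input and the others are dead. So every $g_i$ equals $g:=2H(v_\star-v)$, the dynamics of the neurons in $I_+$ are smooth, and
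$$\dot N=2v^\top g-4\lambda N,\qquad\dot v=Ng+\sum_iw_iw_i^\top g-4\lambda v,\qquad\frac{\mathrm d}{\mathrm dt}D_{ij}^2=-D_{ij}^2\,(\bar w_i+\bar w_j)^\top g.\tag{5}$$

*The first condition cannot fail.* Whenever $N\le1/2$, every residual $y_k-v^\top x_k$ exceeds $1/5$, so $\bar w_i^\top g\ge2\rho/5>2\lambda$. By (5), $N$ is then strictly increasing and $D$ is non-increasing. Thus $N\ge N(T)$ throughout, $D\le\delta/2$ until $N$ reaches $1/2$, and $N\ge1/2$ afterwards.

For the later times, put $R=\|v_\star-v\|_H$. By (5),
$$\frac{\mathrm d}{\mathrm dt}R^2=-g^\top\dot v\le-N\|g\|^2+4\lambda\,g^\top v.$$
Since $\|g\|\ge2\sqrt\mu R$ and $g^\top v\le2RN$, we get $\dot R\le-\sqrt\mu N\|g\|+4\lambda N$ almost everywhere. This includes the set where $R=0$, on which $g=0$ and $\dot R=0$ almost everywhere. The quantity $Q_{ij}=D_{ij}^2\,N\,e^{R/3}$ therefore satisfies
$$\dot Q_{ij}\le Q_{ij}\Big[\Big(2D-\frac{\sqrt\mu N}{3}\Big)\|g\|-4\lambda\Big(1-\frac N3\Big)\Big]\le0,$$
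because $D\le\sqrt\mu/12$ and $1/2\le N\le3$. When $N=1/2$ we have $R\le3/2$. Hence $D\le e^{1/4}\delta/2<\delta$ from then on.

*The second condition cannot fail.* Suppose that $u=\bar w_i$ satisfies $u^\top v_\star=\beta(N)$ at the first time of failure. Write $v=Nu+\zeta$, where $\|\zeta\|\le3\delta$. By (2), (3), (5) and Lemma 4,
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\big(u^\top v_\star-\beta(N)\big)&=(v_\star-\beta u-2\beta'v)^\top g+4\lambda N\beta'\\&\ge2\,\big(v_\star-\max(N,b)\,u-2\beta'\zeta\big)^\top H\,(v_\star-Nu-\zeta)\\&\ge2\,(B-20\delta-6\delta^2)>0.\end{aligned}$$
The last line uses that $v_\star-\max(N,b)u$ and $v_\star-Nu$ have norm at most $4$. A function that is positive before its first zero cannot have a positive derivative there, so this is a contradiction. ∎

### B.3 The limit

By Lemma 5, from time $T$ on, the neurons in $I_+$ follow a bounded trajectory of the gradient flow of the polynomial
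$$\Big\|v_\star-\sum_ia_iw_i\Big\|_H^2+\lambda\sum_i\big(a_i^2+\|w_i\|^2\big).$$
Every bounded gradient flow trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). The other neurons tend to zero, so $\theta_\infty$ exists.

At the limit, $a_ig=2\lambda w_i$, $\ a_i=\|w_i\|$ and $N\ge N(T)>0$. So $\|g\|=2\lambda$, and all non-zero neurons have direction $\bar g$. Hence $v=N\bar g$ solves (1), that is, $v=u_\star$. This proves (ii), and shows that $\|\theta_\infty\|^2=2\|u_\star\|$.

Since $u_\star\in\mathcal K$, the vector of residuals is $r=X^\top(v_\star-u_\star)$. By (1), the mean square error is
$$\|v_\star-u_\star\|_H^2=\lambda^2\,\bar u_\star^\top H^{-1}\bar u_\star\le\lambda^2/\mu,$$
which is (i).

Finally, the single neuron $\sqrt{\|u_\star\|}\,(\bar u_\star,1)$ has the same loss as $\theta_\infty$. If $m\ge2$, we can add to it the neuron $\sqrt t\,(e_2,1)$. Equation (1) gives $r=d\lambda X^{-1}\bar u_\star$, so the derivative of $L_\lambda$ at $t=0^+$ is
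$$2\lambda-\frac2d\sum_kr_k\,\sigma(e_2^\top x_k)=2\lambda\big(1-\Gamma(\bar u_\star)\big).$$
It is negative, because (1) also gives $\|u_\star-v_\star\|\le\lambda^\star/\mu$. This proves (iii). ∎
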